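# A Short Proof of the Convergence Bound for Random Noise Defense

Claude

*Autonomous unpublished manuscript*

## Abstract

Random Noise Defense (RND) answers each query to a model at a randomly perturbed input. The main theorem of Qin, Fan, Zha and Wu (NeurIPS 2021) bounds the average squared gradient along a zero-order attack on RND in terms of the ratio of the two players' noise levels. We give a half-page proof that uses one Gaussian identity and no smoothing or moment lemmas. The printed statement needs a correction: it makes no allowance for the projection in the attack, and linear objectives violate it. Our proof identifies the missing term and keeps the original assumption, stepsize and constant in every dimension $d\ge3$. A second short argument shows that no extra term is needed if the gradient is replaced by the projected gradient. That bound has the original constant for $d\ge 27$. In the remaining dimensions both results hold with slightly larger absolute constants.

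## 1 Introduction

A query-based attacker sees only the scores of a classifier and estimates its gradient from differences of those scores [8]. RND disturbs these differences by adding Gaussian noise to every query [1, 11]. Theorem 1 of Qin et al. [11] quantifies the effect for any Lipschitz objective. After $Q$ steps, it bounds the average squared gradient of a smoothed objective by a multiple of $(\nu/\mu+\sqrt2/2)(Q+1)^{-1/2}$, where $\nu$ and $\mu$ are the noise levels of the defender and the attacker.

Two issues arise in proving this bound. **1)** The estimator contains two sources of noise, and the objective is smoothed twice. **2)** The attack is projected onto a ball, and the gradient need not vanish at a constrained minimum.

The first issue disappears if the noises are never separated. The two query points differ by a single Gaussian vector, so one use of the Lipschitz condition bounds the estimator. Moreover, the identity that gives the mean of the estimator also gives the smoothness of the objective.

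The second issue makes the printed statement false, so it cannot be proved word for word. We prove it with a correction term, and the same proof shows that this term is necessary.

Our contributions are as follows.

- We give a short, self-contained proof of the bound of [11], with the effect of the projection made explicit (Theorem 1, proved in Section A).
- We obtain the same bound, with no correction term, for the projected gradient along the unmodified attack (Theorem 2, proved in Section B).

## 2 Related Work

**Gaussian Smoothing.** The closest earlier argument is the nonconvex analysis of Nesterov and Spokoiny [9], on which [11] builds. It combines the gradient formula for Gaussian smoothing, a smoothness lemma with constant $\sqrt d\,L/\mu$, estimates for moments of a Gaussian norm, and a summed descent inequality (see also Ghadimi and Lan [5]). Guo et al. [6] and Javeri et al. [7] adapt this scheme to other randomized defenses. We keep the gradient formula and the summation, and replace each of the other two ingredients by one line. Dimension-free smoothness of Gaussian smoothing is known from Duchi, Bartlett and Wainwright [3]. The device of testing the gradient formula against a unit vector appears in Salman et al. [12].

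**Projected Stochastic Methods.** Davis and Drusvyatskiy [2] analyze projected stochastic gradient descent with the Moreau envelope as a potential. Pougkakiotis and Kalogerias [10] apply this approach to zero-order methods. Fatkhullin and He [4] obtain guarantees for a stationarity measure that dominates the projected gradient. Theorem 2 uses the potential of [2], and its order of convergence is of this known type. We add a direct comparison with the projected gradient that is accurate enough to keep the constant of [11].

## 3 Preliminaries

### 3.1 Score-based Attack

The attacker minimizes a loss $f:\mathbb R^d\to\mathbb R$, such as a classification margin, over the ball
$$\mathcal N_R=\{x:\|x-x_0\|\le R\}$$
around a benign input $x_0$. All norms are Euclidean. We write $\mathrm{Proj}$ for the nearest-point projection onto $\mathcal N_R$.

### 3.2 Zero-Order Attack under RND

Fix $\mu>0$ and $\nu\ge0$. With independent $u,v_1,v_2\sim\mathcal N(0,I)$, the zero-order (ZO) estimator under RND is
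$$g(x)=\frac{f(x+\mu u+\nu v_1)-f(x+\nu v_2)}{\mu}\,u. \tag{1}$$
The attack draws fresh noise at each step and sets
$$y_t=x_t-\eta\,g(x_t),\qquad x_{t+1}=\mathrm{Proj}(y_t). \tag{2}$$

## 4 Theoretical Analysis of ZO Attacks under RND

### 4.1 The Original Bound

**Assumption 1.** There is $L>0$ such that $|f(x)-f(y)|\le L\|x-y\|$ for all $x,y\in\mathbb R^d$.

**Notations.** Let $Q\ge0$, $T=Q+1$, $\alpha=\nu/\mu$ and $\gamma=\alpha+\sqrt2/2$. Let $\epsilon=\mu L\sqrt d$, which is the choice $\mu=\hat\mu:=\epsilon/(L\sqrt d)$ of [11, Remark 1]. The stepsize $\eta$ and the error bound $2A$ of [11] are given by
$$\eta=\left[\frac{R\epsilon}{\gamma^2d^3L^3T}\right]^{1/2},\qquad A=\frac{L^{5/2}R^{1/2}d^{3/2}}{T^{1/2}\epsilon^{1/2}}\,\gamma. \tag{3}$$
We also put $c=\sqrt{2/\pi}$ and $\beta=cL/\mu$.

**Definition 1.** The smoothed objective, written $f_{\mu,\nu}$ in [11], is
$$F(x)=\mathbb E\,f(x+\mu u+\nu v_1).$$
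It is $L$-Lipschitz, being an average of translates of $f$.

Theorem 1 of [11] asserts that, under Assumption 1, the attack (2) satisfies
$$S:=\frac1T\sum_{t=0}^{Q}\mathbb E\|\nabla F(x_t)\|^2\le 2A. \tag{4}$$

**A Linear Counterexample:** Take $f(x)=L\langle e,x\rangle$ with $\|e\|=1$, the margin of a linear binary classifier. Then $F=f$, so $S=L^2$ for every $Q$, whereas $A\to0$ as $Q\to\infty$. Hence (4) fails for large $Q$, whatever the values of $d,R,\mu,\nu$. The attack stalls at the boundary, where the projection undoes its progress.

### 4.2 The Bound for the Gradient

We measure the progress undone by the projection by
$$B=\frac1{\eta T}\sum_{t=0}^{Q}\mathbb E\big[F(x_{t+1})-F(y_t)\big].$$
A step on which the projection is inactive contributes nothing to $B$.

**Theorem 1.** *Let Assumption 1 hold, let $d\ge3$ and $Q\ge0$, and take $\eta$ as in (3).*

*(a) The attack (2) satisfies*
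$$\left|\frac1{Q+1}\sum_{t=0}^{Q}\mathbb E\|\nabla F(x_t)\|^2-B\right|\le\frac{2L^{5/2}R^{1/2}d^{3/2}}{(Q+1)^{1/2}\epsilon^{1/2}}\,\gamma .$$
*In particular, (4) holds whenever $B\le0$, that is, whenever the projection does not increase $F$ on average.*

*(b) The unprojected attack $x_{t+1}=y_t$ satisfies (4) if $F(x_0)-\inf F\le LR$.*

*For $d=2$ and $d=1$, the same statements hold with the constant $2$ replaced by $2.13$ and $3.4$, respectively.*

**Remark 1.** The estimate in (a) is two-sided, so $B$ is not an artifact of the proof. Any term that repairs (4) when added to its right side must be at least $B-4A$. Some restriction on $d$ is also necessary, since (a) with the constant $2$ is false for $d=1$ (Section C).

The proof is given in Section A. Its simplicity comes from treating the noises together. A triangle inequality between them would create a cross term, like the term $\sqrt2\alpha$ in $\gamma^2=\frac12+\sqrt2\alpha+\alpha^2$, and with it odd moments of Gaussian norms. Kept together, the noises are uncorrelated, and only $\mathbb E\|u\|^2$ and $\mathbb E\|u\|^4$ occur. The intermediate function $f_\nu$ of [11] and the approximation error of smoothing are never used.

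**The Choice of $\mu$:** Remark 1 of [11] allows any $\mu\le\hat\mu$. The bound cannot hold on this whole range, even without projection. Indeed, for $Q=0$ and fixed $\mu$, letting $\epsilon\to\infty$ sends $A$ to zero and leaves $S$ unchanged. For unrelated $\mu$ and $\epsilon$, our proof gives the bound $(1+\theta_d\hat\mu/\mu)A$, where
$$\theta_d=c\,(d+2)\,d^{-3/2}.$$
Thus the constant $2$ holds whenever $\mu\ge\theta_d\hat\mu$.

### 4.3 The Bound for the Projected Gradient

The other way to repair (4) is to use the standard measure of constrained stationarity,
$$P(x)=\frac{x-\mathrm{Proj}(x-\lambda\nabla F(x))}{\lambda},\qquad \lambda=\frac{2}{3\beta}.$$
This vector vanishes exactly at the first-order stationary points of $F$ on $\mathcal N_R$.

**Theorem 2.** *Let Assumption 1 hold, let $d\ge27$ and $Q\ge0$, and take $\eta$ as in (3). Then the attack (2) satisfies*
$$\frac1{Q+1}\sum_{t=0}^{Q}\mathbb E\|P(x_t)\|^2\le\frac{2L^{5/2}R^{1/2}d^{3/2}}{(Q+1)^{1/2}\epsilon^{1/2}}\,\gamma .$$
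*For every $d\ge1$, the inequality holds with the constant $2$ replaced by $\frac32+3\theta_d<9$.*

**Remark 2.** Since $\lambda\|\nabla F\|\le\lambda L<\mu$, we have $P(x)=\nabla F(x)$ whenever $\|x-x_0\|\le R-\mu$. Theorem 2 therefore differs from (4) only at iterates within distance $\mu$ of the boundary. The condition $d\ge27$ covers both datasets studied in [11].

The proof is given in Section B.

## 5 Discussion and Limitations

Our argument shortens the Nesterov–Spokoiny scheme, which [11] cites and [6] spells out, but retains its descent step. The comparison is with that scheme, and is not a line-by-line comparison with the supplement of [11].

We do not know whether the constant $2$ holds in Theorem 1 for $d=2$, or in Theorem 2 for all $d<27$. We do not treat the results of [11] on adaptive and search-based attacks. Finally, (4) and both of our theorems are upper bounds on the attacker's error. Their growth with $\nu/\mu$ does not by itself prove a lower bound on the number of queries.

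## 6 Conclusion

The convergence bound for RND follows from one Gaussian identity, two applications of the Lipschitz condition and a telescoping sum. The projection must be accounted for, either by the term $B$ or by the projected gradient. In the dimensions relevant to images, neither choice changes the stepsize or the constant.

# Supplementary Materials

## A Proof of Theorem 1

Write $F(x)=\mathbb E\int f(y+\nu v_1)\,\varphi(y-x)\,dy$, where $\varphi$ is the density of $\mu u$. Since $f$ grows at most linearly, we may differentiate $\varphi$ under the integral. This gives
$$\nabla F(x)=\tfrac1\mu\,\mathbb E\big[f(x+\mu u+\nu v_1)\,u\big]=\mathbb E\,g(x), \tag{5}$$
where the second equality holds because $u$ is centered and independent of $v_2$.

Now apply Assumption 1 once to (5) and once to (1). For every unit vector $e$,
$$\langle\nabla F(x)-\nabla F(y),e\rangle\le\tfrac L\mu\|x-y\|\;\mathbb E|\langle u,e\rangle|=\beta\|x-y\|, \tag{6}$$
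so $\nabla F$ is $\beta$-Lipschitz. Averaging over $v_1,v_2$ first,
$$\mathbb E\|g(x)\|^2\le L^2\,\mathbb E\big[\|u+\alpha(v_1-v_2)\|^2\|u\|^2\big]=L^2\big(d(d+2)+2\alpha^2d^2\big)\le G^2, \tag{7}$$
where $G^2=2d(d+2)L^2\gamma^2$.

Expand $F(y_t)$ to first order at $x_t$. By (6), the remainder has absolute value at most $\frac12\beta\eta^2\|g(x_t)\|^2$. Conditioning on $x_t$ and using (5) and (7), we get
$$\mathbb EF(y_t)=\mathbb EF(x_t)-\eta\,\mathbb E\|\nabla F(x_t)\|^2+r_t,\qquad |r_t|\le\tfrac12\beta\eta^2G^2. \tag{8}$$
Summing over $t=0,\dots,Q$ gives
$$S-B=\frac{F(x_0)-\mathbb EF(x_T)}{\eta T}+\frac1{\eta T}\sum_{t=0}^Q r_t. \tag{9}$$

In case (a), $|F(x_0)-F(x_T)|\le LR$ because $x_T\in\mathcal N_R$. By (3) and $\epsilon=\mu L\sqrt d$, we have $A=LR/(\eta T)=\eta\gamma^2d^{5/2}L^3/\mu$. The two terms on the right of (9) are therefore bounded in absolute value by
$$\frac{LR}{\eta T}=A\qquad\text{and}\qquad\tfrac12\beta\eta G^2=\frac{c\,(d+2)}{d^{3/2}}\,A=\theta_dA. \tag{10}$$
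Hence $|S-B|\le(1+\theta_d)A$.

In case (b), $B=0$ and $F(x_0)-F(x_T)\le LR$, so (9) and (10) give $S\le(1+\theta_d)A$.

Finally, $\theta_d$ decreases in $d$, with $\theta_1<2.4$, $\theta_2<1.13$ and $\theta_3<1$. ∎

## B Proof of Theorem 2

Following [2], we use the potential
$$\Phi(x)=\min_{z\in\mathcal N_R}\big\{F(z)+\beta\|x-z\|^2\big\}.$$
Fix $x\in\mathcal N_R$ and a minimizer $z$. Put
$$y=\mathrm{Proj}(x-\lambda\nabla F(x)),\qquad p=x-z,\qquad q=z-y,$$
so that $p+q=\lambda P(x)$. The first-order optimality conditions for $y$ (tested at $x$) and for $z$ (tested at $y$) read
$$\langle\nabla F(x),p+q\rangle\ge\lambda\|P(x)\|^2,\qquad\langle\nabla F(z),q\rangle\le2\beta\langle p,q\rangle.$$
The second condition and (6) give
$$\begin{aligned}\langle\nabla F(x),q\rangle&\le\beta\big(2\langle p,q\rangle+\|p\|\|q\|\big)\\&=\beta\big(\tfrac34\|p+q\|^2-\tfrac14\|p-q\|^2-\tfrac12(\|p\|-\|q\|)^2\big)\\&\le\tfrac34\beta\lambda^2\|P(x)\|^2=\tfrac\lambda2\|P(x)\|^2.\end{aligned}$$
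Subtracting this from the first condition yields
$$\langle\nabla F(x),p\rangle\ge\tfrac\lambda2\|P(x)\|^2=\frac{\|P(x)\|^2}{3\beta}. \tag{11}$$

The projection does not increase the distance to $z\in\mathcal N_R$. Hence (5), (7) and (11) give
$$\mathbb E[\Phi(x_{t+1})\mid x_t=x]\le F(z)+\beta\,\mathbb E\|p-\eta g(x)\|^2\le\Phi(x)-\tfrac23\eta\|P(x)\|^2+\beta\eta^2G^2.$$
Moreover, $\Phi(x_0)-\Phi(x_T)\le F(x_0)-\min_{\mathcal N_R}F\le LR$. Summing over $t$ and using (10),
$$\frac1T\sum_{t=0}^Q\mathbb E\|P(x_t)\|^2\le\frac32\Big(\frac{LR}{\eta T}+\beta\eta G^2\Big)=\Big(\frac32+3\theta_d\Big)A.$$
The theorem follows from $\theta_{27}<1/6$ and $\theta_1<2.4$. ∎

## C The Constant in Dimension One

This section justifies the last claim of Remark 1. It is not used in the proofs above.

Take $d=1$, $f(x)=|x|$, $x_0=0$ and $L=R=\mu=\epsilon=1$, so that $A=1/(\eta T)=\gamma^2\eta$. Fix $\nu>0$ and let $T\to\infty$. The function $F$ is even and strictly convex, its third derivative is bounded, and $F''(0)=c/\sqrt{1+\nu^2}$.

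Projection onto $[-1,1]$ does not increase $F$. Hence $B\le0$, and $S\le3.4A\to0$ by Theorem 1. Since $F'$ vanishes only at $0$, the iterate at a uniformly random time in $\{0,\dots,Q\}$ tends to $0$ in probability.

Fix $\delta\in(0,1)$. Some index $s$ among the last $\lceil\delta T\rceil$ satisfies $\mathbb EF'(x_s)^2\le S/\delta$, so $\mathbb EF(x_s)\to F(0)$. Summing (8) from $s$ onward gives
$$0\le\mathbb EF(x_T)-F(0)\le o(1)+O(\delta).$$
As $\delta$ is arbitrary, the first term on the right of (9) is $o(A)$.

Let $\psi(x)=\mathbb E\,g(x)^2$. Since $|g(x)|\le|u+\nu(v_1-v_2)|\,|u|$, the function $\psi$ is continuous and $\mathbb E|g(x)|^3$ is bounded in $x$. A second-order expansion gives $r_t=\frac12\eta^2\,\mathbb E[F''(x_t)\psi(x_t)]+O(\eta^3)$, uniformly in $t$. By (9),
$$\frac{S-B}{A}\longrightarrow\frac{F''(0)\,\psi(0)}{2\gamma^2}.$$
As $\nu\to0$, this limit tends to $c\,\mathbb Eu^4=3\sqrt{2/\pi}>2$. The constant $2$ therefore fails for small $\nu$ and large $Q$. ∎
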